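# Rigidity of structural failure time models in continuous-time Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural failure time models describe the effect of a time-varying treatment on survival and appear to leave its effect on covariates unrestricted. We show that this freedom can disappear. Suppose that, once treatment is withheld, the disease is a time-homogeneous Markov process, possibly hidden, whose survival curve determines its initial distribution. The model then forces treatment to act on every recorded function of the disease state as a change of time, at the same rate as for survival. No Markov property is assumed under treatment. For elliptic diffusions on compact connected manifolds of any dimension, we prove that the condition on survival curves holds for every nonconstant hazard and generic drift. For finite chains, it holds for almost every hazard. In the diffusion case, the model and one continuously recorded, error-free marker therefore identify the causal parameter under unmeasured confounding and informative censoring. A least squares estimator has a known limit law as the sampling interval shrinks. We also prove a result without genericity. For a fully observed diffusion of this kind with smooth coefficients and a nonconstant hazard, a treatment that alters only the drift and the hazard can satisfy the constant-effect model only with a zero effect.

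## 1 Introduction

Structural failure time models express a treatment effect as the rate at which a subject uses up untreated lifetime (Robins and Tsiatis, 1991; Robins, 1992). Much of their appeal is that time-dependent confounders may respond to treatment in an unspecified way (Lok et al., 2004; Vansteelandt and Joffe, 2014). Lok (2008, 2017) gave a continuous-time formulation that needs only equalities in distribution. Yang, Pieper and Cools (2020) developed semiparametric theory and doubly robust estimators for the effect of treatment discontinuation, assuming no unmeasured confounding and ignorable censoring.

Yang et al. close with two concerns: their identifying assumptions cannot be verified, and the effect model needs checking. These are usually treated as separate problems. Unmeasured confounding is handled by a specified bias function (Robins, Rotnitzky and Scharfstein, 2000), by instruments (Robins and Tsiatis, 1991; Bu et al., 2026; Wang, Chan and Gao, 2026), or by proportional hazards with time-invariant frailties (Abbring and van den Berg, 2003). Both concerns depend on a prior question: which disease mechanisms satisfy the model?

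One mechanism is well known. If treatment runs the entire disease process faster or slower, the model holds; Doksum and Høyland (1992) use this construction in reliability. Less is known about the converse. Todinov (2001) obtained a converse for a deterministic scalar damage variable. Stroustrup et al. (2016) argued that rescaled lifespan distributions point to a common rescaling of the determinants of death. The null paradox of Robins and Wasserman (1997) exposes a related tension between parametric covariate models and hypotheses about the outcome. We know of no converse for a multivariate, partly observed stochastic process under adaptive treatment.

We prove such a converse. If the untreated process is Markov and its survival curve determines its initial distribution, then the transformation that removes the treatment effect from the failure time also removes it from the paths of all recorded markers of the state. We then prove that this condition is generic for elliptic diffusions on compact connected manifolds, reversible or not. The exceptional set concerns only the untreated process. Thus the conclusion holds even if the response to treatment is designed to satisfy the model.

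The converse links the two concerns above. A change of time alters the quadratic variation of a diffusing marker along each individual path, so selection of subjects cannot imitate it. With one such marker recorded without error, the parameter is identified without an instrument, without conditions on the reasons for discontinuation or censoring, and without observing a failure. The same argument yields a test of the model, jointly with the assumptions on the disease process.

## 2 Notation, models, and assumptions

### 2.1 Notation

Subjects are independent and identically distributed. Each has a finite failure time $T$, a covariate process $L_t$, and a binary treatment process $A_t$, with $A_t=0$ for $t\ge T$. All paths are càdlàg. Let $\mathcal F_t$ be the completed, right-continuous history of covariates, treatment and vital status. Stopping times refer to this filtration. Censoring is introduced in §4.

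Let $G_t=\{1,g(L_t)^{\mathrm T}\}^{\mathrm T}$ be a bounded càdlàg $p$-vector, and define
$$
r_t=\exp(\psi^{*\mathrm T}G_tA_t),\qquad R_t=\int_0^t r_u\,du,\qquad U=R_T .
$$
Thus $U$ is the transformed failure time, written $U(\psi^*)$ by Yang et al. For a finite stopping time $\tau$ and $s\ge0$, let $\tau[s]$ be the stopping time defined by
$$
R_{\tau[s]}=R_\tau+s .
$$

Theorem 1 allows any treatment pattern. From §3.3 onward, discontinuation is permanent: $A_t=1(t<V)$ with $0<V\le T$, and $\Gamma=1(V<T)$.

### 2.2 Structural failure time model

Let $T^{(t)}$ be the potential failure time if treatment were given as observed before $t$ and withheld afterwards. We use the nested form of the model (Lok, 2008): for all $t,s\ge0$,
$$
P(T^{(t)}>t+s\mid\mathcal F_t)=P(U>R_t+s\mid\mathcal F_t). \tag{1}
$$
Model (1) concerns only the failure time. It assumes neither rank preservation nor the absence of unmeasured confounding.

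**Remark 1.** Yang et al. work with the restriction that the discontinuation hazard is unchanged by conditioning on $U$. In §S7 we show that, in the setting below, their restriction implies (1) when that hazard is positive and does not depend on the hidden state.

### 2.3 The untreated disease process

Let $\mathcal X$ be a compact metric space. Take a Feller process on $\mathcal X$ with generator $\mathcal L$, and kill it at a continuous rate $\alpha>0$. Write $P_s$ for the killed semigroup, $\mathcal K=\mathcal L-\alpha$ for its generator, and
$$
S_s(x)=P_s1(x)
$$
for the probability of surviving $s$ time units from state $x$. Functions on $\mathcal X$ are set to zero at an isolated cemetery state $\dagger$.

The subject's actual state $X_t$ is a càdlàg process in $\mathcal X\cup\{\dagger\}$, equal to $\dagger$ exactly when $t\ge T$. It need not be observed.

**Assumption 1 (Markov dynamics off treatment).** Given $\mathcal F_t$ and $X_t$, the potential path $(X^{(t)}_{t+s})_{s\ge0}$ under withdrawal at $t$ is Markov with semigroup $P_s$ and initial state $X_t$. It reaches $\dagger$ at $T^{(t)}$.

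Past treatment therefore matters only through the current state. The dynamics during treatment are unrestricted, and treatment decisions may depend on the hidden state.

**Assumption 2 (Survival completeness).** If two probability measures on $\mathcal X$ satisfy $\int S_s\,d\nu_0=\int S_s\,d\nu_1$ for all $s\ge0$, then $\nu_0=\nu_1$.

Because $S_0=1$, the Hahn–Banach and Riesz theorems show that Assumption 2 holds if and only if the span of $\{S_s:s\ge0\}$ is dense in $C(\mathcal X)$. For finite chains, this is the simplicity of a phase-type generator (O'Cinneide, 1989).

A *marker* is a component of $L_t$ of the form $Z_t=z(X_t)$, with $z:\mathcal X\to\mathbb R^q$ continuous. A marker need not be Markov. The other components of $L_t$ are unrestricted.

## 3 Rigidity

### 3.1 Treatment as a change of time

All proofs are in the supplementary material.

**Theorem 1 (Rigidity).** *Suppose that Assumptions 1 and 2 hold.*

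*(i) Model (1) holds if and only if, for every finite stopping time $\tau$, every $s\ge0$ and every $f\in C(\mathcal X)$,*
$$
E\{f(X_{\tau[s]})\mid\mathcal F_\tau\}=E\{P_sf(X_\tau)\mid\mathcal F_\tau\}. \tag{2}
$$

*(ii) Under Model (1), for any marker and given $\mathcal F_t$, the retimed path $\{Z_{t[s]},1(T>t[s])\}_{s\ge0}$ has the same law as the potential path $\{z(X^{(t)}_{t+s}),1(T^{(t)}>t+s)\}_{s\ge0}$.*

*(iii) If the two sides of (1) differ by at most $\varepsilon$ almost surely for all $t$ and $s$, then the two sides of (2) differ by at most*
$$
2\inf\Big\{\big\|f-\textstyle\sum_jc_jS_{s_j}\big\|_\infty+\varepsilon\sum_j|c_j|\Big\}. \tag{3}
$$
*The infimum is over finite linear combinations, and it tends to zero with $\varepsilon$.*

*Conversely, if Assumption 2 fails, some process satisfies Assumption 1 and Model (1) but violates (2).*

Equation (2) says that, on the time scale $R$, the conditional distribution of the whole state evolves as it would without treatment. The bound (3) does not depend on the dynamics during treatment or on the treatment rule.

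**Corollary 1.** *Under Model (1) and Assumptions 1 and 2, let $D$ be the earlier of $T$ and the first entry of a marker into an open set. On $\{D>t\}$, Model (1) also holds with $D$ in place of $T$, with the same $\psi^*$.*

This follows from Theorem 1(ii), since $D$ is a functional of the path. In particular, under these assumptions, overall survival and progression-free survival cannot have different acceleration factors.

### 3.2 Survival completeness is generic

Assumption 2 asks a function of one variable to determine a distribution on a space of any dimension. It is nevertheless the typical case.

By an *elliptic diffusion* we mean the following. The space $\mathcal X$ is a compact connected smooth manifold without boundary, and
$$
\mathcal L=\tfrac12\Delta+b\cdot\nabla ,
$$
where $\Delta$ is the Laplacian of a smooth Riemannian metric and $b$ is a $C^1$ vector field. Any smooth positive definite diffusion matrix can be represented by taking its inverse as the metric.

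Call a subset of a separable Banach space *negligible* if it is meagre and is null for every Gaussian measure with full support.

**Theorem 2 (Generic completeness).** *In (i) and (ii), consider an elliptic diffusion with a fixed manifold and metric, and fix an integer $k\ge1$.*

*(i) For every nonconstant continuous hazard $\alpha>0$, the drifts for which Assumption 2 fails form a negligible subset of the $C^k$ vector fields.*

*(ii) For every drift, the functions $\log\alpha$ for which Assumption 2 fails form a negligible subset of $C^k(\mathcal X)$.*

*(iii) For every Markov chain on $m$ states, Assumption 2 holds for Lebesgue almost every $\alpha\in(0,\infty)^m$.*

In part (i), the hazard may follow a Cox model in a single coordinate. Nonconstancy is necessary, since a constant hazard gives all states the same survival curve.

The proof uses the eigenvector criterion of control theory (Fattorini, 1966; Hautus, 1969). Perturbation arguments for generic spectra of self-adjoint operators go back to Albert (1975) and Uhlenbeck (1976). Here the generator need not be self-adjoint, and an index argument handles multiple eigenvalues and Jordan blocks together.

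### 3.3 A result without genericity

When the state is fully observed, a restriction on the treatment effect holds with no exceptional set. Suppose that, for every smooth $f$,
$$
f(X_{t\wedge V})-\int_0^{t\wedge V}\Big\{\tfrac12\operatorname{tr}(a_u\nabla^2f)+b_u\cdot\nabla f-\alpha_uf\Big\}(X_u)\,du \tag{4}
$$
is a martingale. The treated coefficients $a_u$, $b_u$ and $\alpha_u$ are bounded and progressively measurable, and $a_u$ is symmetric. Treatment leaves the diffusion matrix unchanged when $a_u=I$.

**Theorem 3.** *Let Assumption 1 hold for an elliptic diffusion with smooth drift and smooth nonconstant hazard. Suppose that $X$ is observed and satisfies (4), and that every nonempty open set has positive expected occupation time before $V$. If the eigenvalues of $a_u$ lie in $[\kappa_1,\kappa_2]$ and Model (1) holds with $G_t=1$, then*
$$
\kappa_1\le\exp(\psi^*)\le\kappa_2 .
$$
*In particular, if treatment changes only the drift and the hazard, then $\psi^*=0$.*

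## 4 Unmeasured confounding and censoring

### 4.1 Identification

**Assumption 3 (Diffusive marker).** The untreated process is an elliptic diffusion. A real marker $Z_t=z(X_t)$ is recorded, where $z$ is smooth and $\{\nabla z=0\}$ has volume zero.

The analyst need not know the manifold, its dimension, the coefficients or $z$. Observation ends at a censoring time $C$, which may be any random variable. Write $[Z]$ for the quadratic variation of $Z$.

**Theorem 4 (Identification).** *Under Model (1) and Assumptions 1–3, $Z$ is a semimartingale and*
$$
[Z]_t=\int_0^tr_uw_u\,du\qquad(t<T),
$$
*where $w$ is continuous on $[0,T)$ and positive at almost every time in that interval. Consequently, almost surely on $\{\Gamma=1,\ w_V>0\}$,*
$$
\psi^{*\mathrm T}G_{V-}=\lim_{h\downarrow0}\ \log\frac{[Z]_V-[Z]_{V-h}}{[Z]_{V+h}-[Z]_V}. \tag{5}
$$
*Hence $\psi^*$ is identified if $E\{\Gamma\,1(V<C,\ w_V>0)\,G_{V-}G_{V-}^{\mathrm T}\}$ is nonsingular.*

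The condition $w_V>0$ is observable, because $w_V$ is the right derivative of $[Z]$ at $V$. Equation (5) holds subject by subject. With continuous records, $p$ such subjects with linearly independent vectors $G_{V-}$ determine $\psi^*$ exactly.

### 4.2 Asymptotic theory and inference

Suppose that the marker is available at times $t_j=j\delta$. Model (1) still refers to the continuous history. Fix an integer $k\ge1$ and proceed as follows.

**Step 1.** For each subject with $\Gamma=1$ and $V<C$, find $j$ such that $t_j<V\le t_{j+1}$, and compute
$$
B^-=\sum_{i=j-k}^{j-1}(Z_{t_{i+1}}-Z_{t_i})^2,\qquad B^+=\sum_{i=j+1}^{j+k}(Z_{t_{i+1}}-Z_{t_i})^2 .
$$

**Step 2.** Obtain $\widehat\psi$ by least squares regression of $\log(B^-/B^+)$ on $G_{V-}$.

The required observations exist with probability tending to one as $\delta\to0$.

**Theorem 5.** *In addition to Model (1) and Assumptions 1–3, suppose that $N_V(t)=1(V\le t,\Gamma=1)$ has an intensity with respect to $\mathcal F_t$. Then $w_V>0$ almost surely on $\{\Gamma=1\}$. For a fixed number of subjects, as $\delta\to0$, the responses in Step 2 converge jointly and stably in law to*
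$$
\psi^{*\mathrm T}G_{V-,i}+e_i .
$$
*The $e_i$ are independent of each other and of all the original variables, and $\exp(e_i)$ has the $F_{k,k}$ distribution.*

The intensity is not modelled, and it may change upon conditioning on the hidden state or on $U$. When the design matrix has full rank, $\widehat\psi-\psi^*$ converges to
$$
\Big(\sum_iG_{V-,i}G_{V-,i}^{\mathrm T}\Big)^{-1}\sum_iG_{V-,i}\,e_i .
$$
Given the design, this law has mean zero and contains no unknown quantity. Simulating it gives asymptotically exact confidence intervals. The residuals also have a known limit law, which provides a goodness-of-fit test.

Comparing realized variances on the two sides of an event is familiar in econometrics (Jacod and Todorov, 2010), as are limits with fixed $k$ (Bollerslev, Li and Liao, 2021). What Theorem 1 adds is that this contrast equals the causal effect on survival.

## 5 Examples

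**Example 1 (Hidden confounding).** Let $X^0$ be the untreated process, and let $V^0$ be a positive stopping time of its full history, no later than its lifetime. Put $V=e^{-\psi^*}V^0$, $G_t=1$ and $X_t=X^0_{R_t}$. Each $R_t$ is a stopping time for $X^0$, so the strong Markov property gives (1). Discontinuation may be driven entirely by hidden coordinates. Thus the assumptions of Theorem 4 are compatible with unmeasured confounding.

**Example 2 (Illness and death).** Take two observed states, progression-free and progressed, with untreated death rates $\alpha_1\ne\alpha_2$. The vectors $1$ and $\mathcal K1=-\alpha$ span $\mathbb R^2$, so Assumption 2 holds. By Theorem 1, the constant-effect model requires treatment to multiply the progression rate and both death rates by the same factor. Data on progression can refute this.

**Example 3 (The mean model is not rigid).** In the setting of Theorem 3, let $m=\int_0^\infty S_s\,ds$, so that $\mathcal Km=-1$. Let treatment leave $\mathcal L$ unchanged and replace the hazard by $\alpha+(\theta-1)/m$, which is positive for $\theta$ near one. With $e^{\psi^*}=\theta$, Dynkin's formula shows that $m(X_t)+R_{t\wedge T}$ is a martingale. The two conditional distributions in (1) therefore have equal means. By Theorem 3, Model (1) itself fails when $\theta\ne1$.

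## 6 Discussion

Under Assumptions 1 and 2, the distributional model is a strong mechanistic claim. If it is believed and a diffusive marker is recorded, §4 removes the need for ignorable treatment and censoring. If treatment is not believed to retime every marker of the state, then the model should be doubted. Example 3 is relevant in the second case. Estimating functions linear in $U$, including those implemented by Yang et al., use only equality of means. Nonlinear functions of $U$, including those used in artificial censoring, draw on the stronger distributional restriction.

The results have limits. Survival completeness is generic but not universal. It fails if the state contains a coordinate that affects neither the hazard nor the other coordinates; such a variable must be left out of the state and cannot serve as a marker. It also fails when the untreated lifetime is generated first and included in the state alongside the covariates, as in the simulation of Yang et al. Theorem 2 does not cover degenerate diffusions or noncompact state spaces.

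For finite chains, the bound (3) is $O(\varepsilon)$. For diffusions we obtain no rate, so a small misfit for survival may accompany a visible departure from a time change. Theorems 4 and 5 assume the exact model and an error-free marker. Their behaviour under misfit or measurement error remains to be studied.

# Supplementary Material

## S1 A lemma

**Lemma S1.** *Under Assumption 1, suppose that the two sides of (1) differ by at most $\varepsilon\ge0$ almost surely for all $t$ and $s$. Then, for every finite stopping time $\tau$ and every $s\ge0$,*
$$
\big|E\{S_s(X_\tau)-1(U>R_\tau+s)\mid\mathcal F_\tau\}\big|\le\varepsilon .
$$

*Proof.* By Assumption 1, the left side of (1) equals $E\{S_s(X_t)\mid\mathcal F_t\}$. This gives the claim for deterministic times, and hence for countably valued stopping times.

Take countably valued stopping times $\tau_n\downarrow\tau$. For $B\in\mathcal F_\tau\subset\mathcal F_{\tau_n}$,
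$$
\big|E\big[1_B\{S_s(X_{\tau_n})-1(U>R_{\tau_n}+s)\}\big]\big|\le\varepsilon P(B).
$$
Since $X$ is right-continuous and $S_s$ is continuous, $S_s(X_{\tau_n})\to S_s(X_\tau)$. Since $R_{\tau_n}\downarrow R_\tau$, the indicators increase to $1(U>R_\tau+s)$. Bounded convergence completes the proof. ∎

## S2 Proof of Theorem 1

*Parts (i) and (iii).* Fix $v\ge0$. Apply Lemma S1 at $\tau[s]$ with horizon $v$, and at $\tau$ with horizon $s+v$. Because $R_{\tau[s]}=R_\tau+s$ and $S_{s+v}=P_sS_v$, both
$$
E\{S_v(X_{\tau[s]})\mid\mathcal F_\tau\}\quad\text{and}\quad E\{P_sS_v(X_\tau)\mid\mathcal F_\tau\}
$$
are within $\varepsilon$ of $P(U>R_\tau+s+v\mid\mathcal F_\tau)$. Thus (2) holds for $f=S_v$ with error at most $2\varepsilon$.

Linearity and the contraction property of $P_s$ give (3). By Assumption 2, the first term in (3) can be made arbitrarily small, so the bound tends to zero with $\varepsilon$. Taking $\varepsilon=0$ shows that (1) implies (2).

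Conversely, $X_{t[s]}\ne\dagger$ exactly when $U>R_t+s$. Hence (2), with $f=1$ and $\tau=t$, is (1).

*Part (ii).* Fix $0\le s_1<\dots<s_n$, and put $\tau_j=t[s_j]$. For continuous $\phi_j$, let $f_j=\phi_j\circ z$ on $\mathcal X$, with $f_j(\dagger)=0$. Each $f_j(X_{\tau_j})$ is $\mathcal F_{\tau_j}$-measurable. Define continuous functions
$$
h_n=f_n,\qquad h_j=f_j\,P_{s_{j+1}-s_j}h_{j+1}.
$$
Since $\tau_{j+1}=\tau_j[s_{j+1}-s_j]$, equation (2) gives
$$
E\{f_j(X_{\tau_j})h_{j+1}(X_{\tau_{j+1}})\mid\mathcal F_{\tau_j}\}=E\{h_j(X_{\tau_j})\mid\mathcal F_{\tau_j}\}.
$$
Applying this for $j=n-1,\dots,1$, and then applying (2) at $t$, we obtain
$$
E\Big\{\prod_jf_j(X_{\tau_j})\,\Big|\,\mathcal F_t\Big\}=E\{P_{s_1}h_1(X_t)\mid\mathcal F_t\}.
$$
By Assumption 1, the right side equals $E\{\prod_jf_j(X^{(t)}_{t+s_j})\mid\mathcal F_t\}$. These products determine the finite-dimensional distributions of marker and vital status, and therefore the law of the càdlàg path.

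*The converse.* Let $\nu_0\ne\nu_1$ have a common survival curve $\bar S$. By strong continuity, $\nu_0P_{t_0}\ne\nu_1P_{t_0}$ for some $t_0>0$.

Start the untreated process from $\nu_0$. At $t_0$, replace each survivor's state by an independent draw from $\nu_1P_{t_0}/\bar S(t_0)$, and then continue with $P_s$. Record no covariates, treat until $T\wedge t_0$, take $\psi^*=0$, and generate potential paths according to Assumption 1.

The survival curve of $T$ is $\bar S$. On $\{T>t\}$, both sides of (1) equal $\bar S(t+s)/\bar S(t)$. However, (2) fails for $\tau=0$ and $s=t_0$. ∎

## S3 Proof of Theorem 2

For part (iii), the span of the vectors $S_s=e^{s\mathcal K}1$ is the span of $1,\mathcal K1,\dots,\mathcal K^{m-1}1$. Their determinant is a polynomial in $\alpha$. Its part of highest degree is, up to sign, the Vandermonde determinant. The polynomial is therefore nonzero, and its zero set is Lebesgue null.

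For parts (i) and (ii), let $\eta$ denote the varying parameter, $b$ or $\log\alpha$, in its Banach space $\mathbb B$. Regard $\mathcal K_\eta$ as an operator on complex $L^2(\mathcal X)$ with domain $H^2$. As a bounded operator from $H^2$ to $L^2$, it is real-analytic in $\eta$. We use four standard facts.

(a) For every complex $\mu$, the operator $\mathcal K-\mu:H^2\to L^2$ is Fredholm of index zero. The spectrum is discrete. By elliptic regularity, solutions of $(\mathcal K-\mu)u=\text{constant}$ are $C^1$, as are weak $L^2$ eigenfunctions of the transposed operator.

(b) The generalized eigenvectors of $\mathcal K$ span a dense subspace of $L^2$. This is Keldysh's theorem, which applies to relatively compact perturbations of a self-adjoint operator with resolvent in a Schatten class (Gohberg and Krein, 1969, Theorem V.10.1). Here the self-adjoint operator is $\Delta/2$.

(c) An $H^2$ function that satisfies $|\Delta u|\le c(|u|+|\nabla u|)$ and vanishes on a nonempty open set vanishes on the connected manifold $\mathcal X$ (Aronszajn, 1957).

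(d) The $L^2$ semigroup generated by $\mathcal K$ extends $P_s$. For $s>0$, it maps $L^2$ continuously into $C(\mathcal X)$, because the transition density is bounded.

*Step 1: reduction to finite dimensions.* Let $\mathcal H$ be the closed span of $\{S_s\}$ in $L^2$. For large $\operatorname{Re}\mu$,
$$
(\mu-\mathcal K)^{-1}1=\int_0^\infty e^{-\mu s}S_s\,ds\in\mathcal H .
$$
The resolvent set is connected, so analytic continuation gives $(\mu-\mathcal K)^{-1}1\in\mathcal H$ throughout that set. Suppose the circle $|\mu|=\rho$ avoids the spectrum, and let $\Pi$ be the spectral projection for its interior. Then, for all $j\ge0$,
$$
\mathcal K^j\Pi1=\frac1{2\pi i}\oint_{|\mu|=\rho}\mu^j(\mu-\mathcal K)^{-1}1\,d\mu\in\mathcal H. \tag{S1}
$$

If these vectors span the range of $\Pi$ for arbitrarily large $\rho$, then $\mathcal H=L^2$ by (b). By (d) and $P_vS_s=S_{v+s}$, the uniform closure of the span of $\{S_s\}$ then contains $P_vf$ for every $f\in C(\mathcal X)$ and $v>0$. Letting $v\downarrow0$ gives Assumption 2.

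*Step 2: analytic determinants.* Fix a rational $\rho>0$. The parameters for which the circle avoids the spectrum form an open set, on which $\Pi_\eta$ is analytic and has locally constant finite rank $m$. Only $m\ge1$ needs consideration.

Near any such parameter, applying $\Pi_\eta$ to a fixed basis of the range gives an analytic basis. In that basis, let $M_\eta$ represent $\mathcal K_\eta$ on the range, and let $e_\eta$ represent $\Pi_\eta1$. The function
$$
Q(\eta)=\det(e_\eta,M_\eta e_\eta,\dots,M_\eta^{m-1}e_\eta)
$$
is analytic, and the vectors (S1) span the range when $Q(\eta)\ne0$. Since $\mathbb B$ is separable, Step 1 shows that the exceptional parameters lie in the zero sets of countably many such local functions.

*Step 3: no $Q$ vanishes on a nonempty open set.* Suppose that one does. At each parameter in this set, the row vectors annihilating all $M_\eta^je_\eta$ form a nonzero space invariant under $M_\eta$. This space contains a left eigenvector. Hence the matrix $(M_\eta-\mu I,\ e_\eta)$ has rank less than $m$ for some eigenvalue $\mu$.

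The number of distinct eigenvalues is bounded and lower semicontinuous in $\eta$. Shrinking the open set makes it constant, and each eigenvalue is then locally analytic. The ranks of the corresponding matrices $(M_\eta-\mu I,\ e_\eta)$ are also lower semicontinuous, so we may make them constant as well. One of these matrices has deficient rank, and therefore has a smooth nonzero left null vector locally.

Composing that vector with the coordinates of $\Pi_\eta$ gives smooth families $\mu_\eta\in\mathbb C$ and $0\ne\ell_\eta\in L^2$ such that
$$
\int\ell_\eta\,(\mathcal K_\eta-\mu_\eta)u=0\quad(u\in H^2),\qquad \int\ell_\eta=0. \tag{S2}
$$

Fix a parameter in this set and suppress the subscript. By (a), the map
$$
(u,c)\longmapsto(\mathcal K-\mu)u-c,\qquad H^2\times\mathbb C\to L^2,
$$
is Fredholm of index one. It is not onto, since $\ell$ annihilates its range. Its kernel therefore has dimension at least two. We can thus choose $(u,c)\ne(0,0)$ with
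$$
(\mathcal K-\mu)u=c,\qquad\int\ell u=0. \tag{S3}
$$

Hold $u$ fixed and differentiate (S2) in a direction $\beta\in\mathbb B$, denoting derivatives by primes. We obtain
$$
c\int\ell'+\int\ell\,\mathcal K'u-\mu'\int\ell u=0,\qquad \int\ell'=0 .
$$
Together with (S3), this gives
$$
\int\ell\,\mathcal K'u=0\qquad\text{for every }\beta\in\mathbb B. \tag{S4}
$$

By (S2), $\ell$ solves $\tfrac12\Delta\ell-\operatorname{div}(b\ell)-(\alpha+\mu)\ell=0$. Facts (a) and (c) show that $\{\ell\ne0\}$ is open and dense, and that $u$ is $C^1$.

In part (i), $\mathcal K'u=\beta\cdot\nabla u$. Equation (S4) gives $\ell\nabla u=0$, so $u$ is constant. Then (S3) reads $-(\alpha+\mu)u=c$. Since $\alpha$ is nonconstant, $u=c=0$, a contradiction.

In part (ii), $\mathcal K'u=-\alpha\beta u$. Equation (S4) gives $\ell u=0$, so again $u=c=0$, a contradiction.

*Step 4: negligibility.* By Step 3, each zero set is nowhere dense, so their union is meagre.

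Now fix a Gaussian measure with full support. Its Cameron–Martin space contains a countable set $\mathbb B_0$ dense in $\mathbb B$. At any zero of $Q$, Step 3 shows that some homogeneous Taylor term is nonzero. By continuity, this term is nonzero at some $\beta\in\mathbb B_0$. The zero set is therefore covered by the countably many Borel sets
$$
\{\eta:Q(\eta)=0,\ \partial_\beta^jQ(\eta)\ne0\},\qquad \beta\in\mathbb B_0,\ j\ge1 .
$$
Each meets every line parallel to $\beta$ in an at most countable set, because its points are isolated zeros along that line. The Gaussian vector can be written as $\xi\beta+\eta_0$, with $\xi$ a nondegenerate normal variable independent of $\eta_0$. Fubini's theorem shows that each set is null. ∎

## S4 Proof of Theorem 3

Put $\theta=e^{\psi^*}$. Since $X$ is observed, Lemma S1 shows that $s\mapsto S_s(X_\tau)$ is the conditional survival function of $U-R_\tau$ given $\mathcal F_\tau$. We may therefore substitute an $\mathcal F_\tau$-measurable value of $s$. Taking $\tau=t\wedge V$ gives, for $0\le t\le v/\theta$,
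$$
S_{v-\theta(t\wedge V)}(X_{t\wedge V})=P(U>v\mid\mathcal F_{t\wedge V}).
$$
The left side is thus a martingale in $t$.

The function $S_s(x)$ is smooth and satisfies $\partial_sS_s=\mathcal KS_s$. Apply the time-dependent form of (4). The drift must vanish, so
$$
\tfrac12\operatorname{tr}\{(a_t-\theta I)\nabla^2S_s\}+(b_t-\theta b)\cdot\nabla S_s-(\alpha_t-\theta\alpha)S_s=0 \tag{S5}
$$
at $X_t$, with $s=v-\theta t$, almost surely for almost every $t<V\wedge(v/\theta)$. Using all rational $v$ and continuity in $s$, we see that for almost every $t<V$, equation (S5) holds for all $s\ge0$ simultaneously. Setting $s=0$ gives $\alpha_t=\theta\alpha(X_t)$. The last term in (S5) therefore vanishes.

Suppose that $\theta\notin[\kappa_1,\kappa_2]$. After a change of sign if necessary, $a_t-\theta I$ has eigenvalues in a fixed compact subinterval of $(0,\infty)$. Fix $s$, and consider the points $x$ at which
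$$
\operatorname{tr}\{a\nabla^2S_s(x)\}+d\cdot\nabla S_s(x)=0
$$
for some symmetric $a$ with eigenvalues in that interval and some vector $d$ with norm at most a fixed large constant. This set is closed by compactness. It is dense by (S5) and the occupation condition. Hence it is all of $\mathcal X$.

Thus $S_s$ solves a uniformly elliptic equation with bounded coefficients and no zeroth-order term. By Hopf's maximum principle, a $C^2$ solution of such an equation that attains an interior maximum on a connected domain is constant; continuity of the coefficients is not required (Gilbarg and Trudinger, 2001, Theorem 3.5). Since $\mathcal X$ is compact and connected, $S_s$ is constant in $x$ for every $s$. Then $\alpha=-\partial_sS_s|_{s=0}$ is constant, a contradiction. ∎

## S5 Proof of Theorem 4

Use a tilde for processes and filtrations evaluated at $R^{-1}(u)$, and put $\widetilde Y_u=1(U>u)$. For smooth $f$, we have $P_sf-f=\int_0^sP_v\mathcal Kf\,dv$. Applying (2) to $f$ and to $\mathcal Kf$ gives
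$$
E\{f(\widetilde X_{u+s})-f(\widetilde X_u)\mid\widetilde{\mathcal F}_u\}=E\Big\{\int_u^{u+s}\mathcal Kf(\widetilde X_v)\,dv\,\Big|\,\widetilde{\mathcal F}_u\Big\}.
$$
Take $f=z$ and $f=1$, and replace the integrand by its optional projection. It follows that each of the adapted processes $\widetilde Z$ and $\widetilde Y$ is a martingale plus an absolutely continuous process with bounded derivative.

By Theorem 1(ii), $(\widetilde Z,\widetilde Y)$ has the law of the untreated marker and vital status. In particular, $\widetilde Z$ is continuous before $U$. Quadratic variation is a limit in probability of sums of squared increments, so the equality in law extends to it. Before failure, the untreated marker has quadratic variation $\int|\nabla z|^2(X^0_v)\,dv$. Therefore
$$
[\widetilde Z]_u=\int_0^u\widetilde w_v\,dv\qquad(u<U),
$$
where $\widetilde w$ is bounded, is continuous on $[0,U)$, and has a left limit at $U$. It is positive almost everywhere on that interval, because the untreated diffusion has a density at positive times and $\{\nabla z=0\}$ is null. Set $\widetilde w=0$ from $U$ onward.

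The process $\widetilde Z-\int\widetilde Z_-\,d\widetilde Y$ removes the jump at failure. It is continuous, agrees with $\widetilde Z$ before $U$, and is a martingale plus an absolutely continuous process with bounded derivative.

Now reverse the time change. It is continuous and strictly increasing, and $\widetilde{\mathcal F}_{R_t}=\mathcal F_t$. Before $T$, the marker therefore agrees with
$$
Z^c_t=Z_0+\int_0^td_u\,du+M_t,\qquad [M]_t=\int_0^tr_uw_u\,du, \tag{S6}
$$
where $d$ is bounded, $M$ is a continuous martingale, and $w_t=\widetilde w_{R_t}$.

On $\{\Gamma=1\}$, the process $w$ is continuous at $V$, while $r_{V-}=\exp(\psi^{*\mathrm T}G_{V-})$ and $r_V=1$. Taking one-sided derivatives of $[Z]$ proves (5). When $V<C$, the right side of (5) is determined by the observed record. The rank condition then determines $\psi^*$. ∎

## S6 Proof of Theorem 5

Let $\lambda_t$ be the intensity of $N_V$, including the at-risk indicator. For any nonnegative predictable process $H$,
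$$
E(\Gamma H_V)=E\int_0^\infty H_t\lambda_t\,dt. \tag{S7}
$$
In particular, $E\int\lambda_t\,dt\le1$. Taking $H_t=1(w_{t-}=0)$ shows that $w_V>0$ almost surely on $\{\Gamma=1\}$.

After adjoining an independent Brownian motion, write $M=\int\sigma\,dW$ in (S6), where $W$ is a Brownian motion and $\sigma=(rw)^{1/2}$ is bounded and càdlàg. This enlargement does not change $\lambda$.

For $t\in(t_j,t_{j+1}]$, define $B^\pm_t$ by the sums in Step 1, using $Z^c$. Let $J^\pm_t$ be the same sums for $W$, divided by $\delta$. Set $B_t^-=J_t^-=0$ if $j<k$. The processes $B^-$ and $J^-$ are predictable. On $\{\Gamma=1\}$, the probability that $B_V^\pm\ne B^\pm$ tends to zero.

*Step 1: freezing the volatility.* The right continuity of $\sigma$ at the stopping time $V$, the bounded drift and Itô's isometry give
$$
B^+_V/\delta-\sigma_V^2J^+_V\to0
$$
in probability. For each fixed $t>0$, the same argument, freezing $\sigma$ at $t_{j-k}$ and using its left limit at $t$, gives
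$$
B^-_t/\delta-\sigma_{t-}^2J^-_t\to0
$$
in probability. This last difference is predictable. By (S7) and dominated convergence, it also tends to zero in probability at $t=V$ on $\{\Gamma=1\}$.

*Step 2: selection does not affect the limit.* Let $\xi$ be any bounded random variable, and let $\phi_-$ and $\phi_+$ be bounded continuous functions. Write $\bar\phi_\pm=E\phi_\pm(\chi^2_k)$ and $\xi_t=E(\xi\mid\mathcal F_t)$.

The variables $J_V^\pm$ are $\mathcal F_{V+(k+1)\delta}$-measurable, and $\xi_{V+(k+1)\delta}\to\xi_V$ in $L^1$. Given $\mathcal F_V$, the variable $J_V^+$ is $\chi_k^2$. Hence
$$
E\{\xi\Gamma\phi_-(J_V^-)\phi_+(J_V^+)\}=\bar\phi_+\,E\{\xi_V\Gamma\phi_-(J_V^-)\}+o(1).
$$

By (S7) and the Radon–Nikodym theorem on the predictable $\sigma$-field, there is a predictable $K\in L^1(dt\times P)$ such that
$$
E(\xi_V\Gamma H_V)=E\int H_tK_t\,dt
$$
for all bounded predictable $H$. Extend $K$ by zero to negative times. Translations are continuous in $L^1$, so
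$$
E\int\phi_-(J_t^-)K_t\,dt=E\int\phi_-(J_t^-)K_{t-(k+1)\delta}\,dt+o(1).
$$
For $t\in(t_j,t_{j+1}]$ with $j\ge k$, the variable $K_{t-(k+1)\delta}$ is $\mathcal F_{t_{j-k}}$-measurable. The variable $J_t^-$ is $\chi_k^2$ and independent of that $\sigma$-field. For $j<k$, the shifted process is zero. The last integral therefore equals
$$
\bar\phi_-\,E\int K_t\,dt=\bar\phi_-\,E(\xi\Gamma).
$$
Thus, on $\{\Gamma=1\}$, the pair $(J_V^-,J_V^+)$ converges stably to two independent $\chi_k^2$ variables, independent of all the original variables.

*Step 3: conclusion.* On $\{\Gamma=1\}$, we have $\sigma_{V-}^2/\sigma_V^2=\exp(\psi^{*\mathrm T}G_{V-})$. Steps 1 and 2 give the stated limit for one subject. Since $\xi$ was arbitrary, the limit also holds on $\{V<C\}$ for any censoring time. Independence of subjects gives joint stable convergence. ∎

## S7 Proof of Remark 1

Let Assumption 1 hold, with permanent discontinuation. The precise conditions are as follows.

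(a) The actual process follows the untreated law after discontinuation. That is, for every finite stopping time $\tau$, we have $P(T>\tau+s\mid\mathcal F_\tau,X_\tau)=S_s(X_\tau)$ on $\{V\le\tau\}$. Also, $X_V=X_{V-}$ when $\Gamma=1$.

(b) The intensity $\lambda_t$ of $N_V$ is positive for $t\le V$. It is unchanged when the history is enlarged by $U$, and also when it is enlarged by the past of $X$.

On $\{V\le t\}$, we have $U-R_t=T-t$, so (1) follows from (a). For nonnegative predictable $H$, conditions (b), (a) and (b), in that order, give
$$
\begin{aligned}
E\int H_u1(U>R_u+s)\lambda_u\,du&=E\{\Gamma H_V1(T>V+s)\}\\
&=E\{\Gamma H_VS_s(X_{V-})\}=E\int H_uS_s(X_u)\lambda_u\,du .
\end{aligned}
$$
For $B\in\mathcal F_t$, take $H_u=1_B\,1\{t<u\le(t+h)\wedge V\}/(h\lambda_u)$ and let $h\downarrow0$. Right continuity gives
$$
E\big[1_B\,1(V>t)\{1(U>R_t+s)-S_s(X_t)\}\big]=0 .
$$
By Assumption 1, this is (1) on $\{V>t\}$. ∎
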